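\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\mathrm{e}}

\begin{document}

\title{\bf A Direct Proof of Robust Safety with Uncertainty Estimation under an Initial Margin Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the safety guarantee for the uncertainty estimator-based control barrier function (CBF) constraint of Da\c{s}, Wei, and Burdick. The setting is theirs: a control-affine system whose uncertainty is bounded and Lipschitz continuous in time along trajectories, with the estimated uncertainty cancelled through the input. The guarantee was originally stated for every initial state in the safe set, and a scalar example shows that it is false in this generality. We prove it for all initial states whose barrier value is at least an explicit margin. The margin is at most half of the one that the original argument needs. It vanishes when the uncertainty bound does not exceed an explicit threshold, and this is exactly the range of constants in which the original statement holds for all systems. The proof solves the linear error equation, completes one square, and integrates. It needs neither a Lyapunov function nor an augmented barrier function.
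\end{abstract}

\section{Introduction}
\label{sec:intro}
An autonomous system has to remain safe even though its controller is designed from an imperfect model. Control barrier functions (CBFs) express safety as an inequality that is affine in the input and can be enforced by a quadratic program \cite{ames}. Model errors can be handled by tightening this inequality against the worst case \cite{jankovic}, or by accepting a quantified enlargement of the safe set \cite{issf}. Disturbance observers reduce the price of robustness, since only the estimation error remains to be guarded against \cite{dasmurray,wangxu,alan}.

Da\c{s}, Wei, and Burdick \cite{dwb} use an estimator to cancel state and input dependent uncertainty, and they tighten the CBF constraint by a squared gradient term and a constant. Their main result \cite[Thm.~2]{dwb} asserts that every trajectory starting in the safe set then stays there. The proof first derives a dissipation inequality for a Lyapunov function of the estimation error. Following \cite{molnar}, it then subtracts this function from the CBF and verifies a barrier inequality for the difference. The same construction underlies \cite[Thm.~1]{wangxu}, \cite[Thm.~1]{yangxie}, and the later version of the result in \cite[Thm.~4]{dasburdick}. It yields safety only if the augmented barrier is initially non-negative. This requirement is explicit in \cite{wangxu} and \cite[Remark~6]{dasburdick}, but it is missing from the statement in \cite{dwb}.

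In this paper we dispense with that construction. The constant in the constraint defines a radius $\rho$ such that estimation errors of norm at most $\rho$ are harmless. The excess of the squared error over $\rho^2$ decays exponentially, and one integration bounds its total effect. In the setting of \cite{dwb} (Assumptions~\ref{as:lip} and~\ref{as:match} below), this proves safety from every initial state with a sufficient margin, including all those covered by the original argument. It also proves the statement of \cite{dwb}, with no margin, whenever the uncertainty bound is at most $\rho$. For every larger bound we give a counterexample to that statement.

The closest earlier argument is that of Alan \emph{et al.} \cite[Lemma~1, Thm.~1]{alan}, from whom we take the plan of inserting an explicit error bound into a scalar differential inequality. They also distinguish small initial errors from large ones that require a margin. Their observer is scalar and its error enters the derivative of the CBF directly. Their theorem therefore does not cover \cite{dwb}, where a vector error is multiplied by a possibly unbounded gradient. We remove the gradient by the completion of squares that is standard in input-to-state safety \cite{issf,pbf}. Our contribution is to join these two steps through the radius $\rho$, and to obtain the resulting margin and exact threshold.

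Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:pro} recalls the claim of \cite{dwb} and gives the counterexample. The proof consists of Lemma~\ref{lem:err} in Section~\ref{sec:ue} and Theorem~\ref{thm:main} in Section~\ref{sec:main}. Section~\ref{sec:num} evaluates the bounds, and Section~\ref{sec:con} concludes.

\section{Preliminaries}
\label{sec:pre}
\textit{Notation:} We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $[a]_+\triangleq\max\{a,0\}$. The gradient $\nabla h\triangleq\partial h/\partial x$ is a row vector, and $L_fh\triangleq\nabla h\,f$.

The actual system is
\begin{equation}
\dot x=f(x)+g(x)u,\qquad x(0)=x_0,
\end{equation}
with state in an open set $X\subset\R^n$, input in $U\subset\R^m$, and locally Lipschitz $f$ and $g$. As in \cite{dwb}, closed-loop solutions are assumed to exist for all $t\ge0$.

\subsection{Control Barrier Functions}
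A continuously differentiable function $h:X\to\R$ defines the safe set
\begin{equation}
\C\triangleq\{x\in X: h(x)\ge0\}.
\end{equation}
A trajectory is \emph{safe} if $x(t)\in\C$ for all $t\ge0$. With an exact model, a CBF-based controller achieves this from any $x_0\in\C$ by enforcing $\dot h\ge-\mu_hh$ for a constant $\mu_h>0$ \cite{ames}. No theorem about CBFs is used below.

\subsection{Model Uncertainty}
The designer knows only a locally Lipschitz nominal model $\hat f,\hat g$. With $\Delta(x,u)\triangleq f(x)-\hat f(x)+(g(x)-\hat g(x))u$, the dynamics read
\begin{equation}
\label{eq:sys}
\dot x=\hat f(x)+\hat g(x)u+\Delta(x,u).
\end{equation}

\begin{assumption}
\label{as:lip}
Along the closed-loop trajectory, the signal $\Delta(t)\triangleq\Delta(x(t),u(t))$ is Lipschitz continuous with constant $\delta_L>0$, and $\|\Delta(t)\|\le\delta_b$.
\end{assumption}

This is the sense in which \cite{dwb} uses its Assumption~1. The estimator of \cite{dwb} is
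\begin{equation}
\label{eq:est}
\hat\Delta=\Lambda x-\xi,\qquad
\dot\xi=\Lambda\big(\hat f(x)+\hat g(x)u+\hat\Delta\big),
\end{equation}
with $\hat\Delta(0)=0$. The gain $\Lambda$ is diagonal and positive definite, with smallest eigenvalue $\lambda$. The estimation error is $e\triangleq\Delta-\hat\Delta$, and its initial value satisfies $\|e_0\|\le\delta_b$.

The applied input is $u=\mathbf k(x)-Q(x)\hat\Delta$, where $\mathbf k$ is a locally Lipschitz feedback and $Q(x)\in\R^{m\times n}$.

\begin{assumption}
\label{as:match}
The estimate is cancelled through the input, that is, $\hat g(x)Q(x)\hat\Delta=\hat\Delta$ along the trajectory.
\end{assumption}

Equivalently, the closed loop is
\begin{equation}
\label{eq:cl}
\dot x=\hat f(x)+\hat g(x)\mathbf k(x)+e(t),
\end{equation}
which is the system \cite[Eq.~(40)]{dwb} to which the original theorem refers.

\section{Problem Statement and Motivation}
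\label{sec:pro}
Set $\mu_e\triangleq\lambda/4$ and $\gamma\triangleq\delta_L^2/(2\lambda)$. Let $\sigma_V,\mu_h>0$ satisfy
\begin{equation}
\label{eq:D}
\D\triangleq4\sigma_V\mu_e-2\sigma_V\mu_h=\sigma_V(\lambda-2\mu_h)>0.
\end{equation}
The robust CBF constraint of \cite{dwb} is
\begin{equation}
\label{eq:con}
L_{\hat f}h+L_{\hat g}h\,\mathbf k\ge-\mu_hh+\frac{\|\nabla h\|^2}{\D}+\sigma_V\gamma .
\end{equation}
For a CBF $h$ with $\nabla h\ne0$ on $\C$, \cite[Thm.~2]{dwb} claims that this constraint ensures
\begin{equation}
\label{eq:claim}
x_0\in\C\implies x(t)\in\C\quad\forall t\ge0 .
\end{equation}

We define the radius $\rho>0$ by
\begin{equation}
\label{eq:rho}
\sigma_V\gamma=\frac{\D\rho^2}{4},\quad\text{so that}\quad
\rho^2=\frac{2\delta_L^2}{\lambda(\lambda-2\mu_h)}\ge\frac{\delta_L^2}{\lambda^2}.
\end{equation}
The next example shows that \eqref{eq:claim} needs a restriction.

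\begin{example}
\label{ex:counter}
Fix any constants as above with $\delta_b>\rho$. Take $X=U=\R$, $f=0$, $\hat f=\delta_b$, $g=\hat g=Q=1$, and $\Lambda=\lambda$. The uncertainty $\Delta\equiv-\delta_b$ is constant and matched, so both assumptions hold. With $\kappa\triangleq\D\delta_b/2$, let
\begin{equation*}
h(x)=\kappa x,\qquad
\mathbf k(x)=-\delta_b-\mu_hx+\frac{\kappa}{\D}+\frac{\sigma_V\gamma}{\kappa}.
\end{equation*}
Then $h$ is a CBF with nonzero gradient, and \eqref{eq:con} holds with equality everywhere. All hypotheses of \cite[Thm.~2]{dwb} are thus met. However, for $x_0=0\in\C$ we have $e_0=-\delta_b$ and
\begin{equation*}
\dot h\big|_{t=0}=\frac{\kappa^2}{\D}+\frac{\D\rho^2}{4}-\kappa\delta_b
=\frac{\D}{4}\big(\rho^2-\delta_b^2\big)<0 .
\end{equation*}
The trajectory leaves $\C$ at once.
\end{example}

The argument in \cite{dwb} establishes $\dot h_V\ge-\mu_hh_V$ for $h_V\triangleq h-\sigma_V\|e\|^2/2$. The safety statement that follows from this inequality is
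\begin{equation}
\label{eq:known}
h(x_0)\ge\frac{\sigma_V}{2}\|e_0\|^2\implies x(t)\in\C\quad\forall t\ge0 .
\end{equation}
Our goal is a single direct argument that gives \eqref{eq:known} for all constants, and gives \eqref{eq:claim} for all constants not excluded by Example~\ref{ex:counter}.

\section{Uncertainty Estimator}
\label{sec:ue}
Only one property of the estimator is needed.

\begin{lemma}
\label{lem:err}
Consider the system \eqref{eq:sys} and the estimator \eqref{eq:est} under Assumption~\ref{as:lip}. For every $r\ge\delta_L/\lambda$ and $t\ge0$,
\begin{equation}
\label{eq:err}
\|e(t)\|^2-r^2\le\ex^{-\lambda t}\big(\|e_0\|^2-r^2\big).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:sys} and \eqref{eq:est}, $\dot e=-\Lambda e+\dot\Delta$ almost everywhere, so
\begin{equation*}
e(t)=\ex^{-\Lambda t}e_0+\int_0^t\ex^{-\Lambda(t-s)}\dot\Delta(s)\,ds .
\end{equation*}
Put $\theta\triangleq\ex^{-\lambda t}=\|\ex^{-\Lambda t}\|$. Since $\|\dot\Delta\|\le\lambda r$, taking norms gives $\|e(t)\|\le\theta\|e_0\|+(1-\theta)r$. By convexity of the square, $\|e(t)\|^2\le\theta\|e_0\|^2+(1-\theta)r^2$, which is \eqref{eq:err}.
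\end{proof}

The bound on $\|e(t)\|$ before squaring is well known; see \cite[Lemma~1]{alan} and the variants in \cite{dwb,dasburdick}.

\section{Main Results}
\label{sec:main}
\subsection{Safety Guarantee}

\begin{theorem}
\label{thm:main}
Consider the system \eqref{eq:sys} and the estimator \eqref{eq:est} under Assumptions~\ref{as:lip} and~\ref{as:match}, with constants satisfying \eqref{eq:D}. Suppose that \eqref{eq:con} holds along the trajectory, and define the margin
\begin{equation}
\label{eq:M}
M\triangleq\frac{\D\,\big[\|e_0\|^2-\rho^2\big]_+}{4(\lambda-\mu_h)} .
\end{equation}
Then, for all $t\ge0$,
\begin{equation}
\label{eq:bound}
h(x(t))\ge\ex^{-\mu_ht}\big(h(x_0)-M\big).
\end{equation}
In particular, the trajectory is safe if $h(x_0)\ge M$.
\end{theorem}
\begin{proof}
From \eqref{eq:cl}, \eqref{eq:con}, and \eqref{eq:rho},
\begin{align}
\dot h+\mu_hh
&\ge\frac{\|\nabla h\|^2}{\D}+\nabla h\,e+\frac{\D\rho^2}{4}\nonumber\\
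&\ge-\frac{\D}{4}\big(\|e\|^2-\rho^2\big)\label{eq:key}\\
&\ge-(\lambda-\mu_h)M\ex^{-\lambda t}.\nonumber
\end{align}
The second step is $\|\nabla h^T+\D e/2\|^2\ge0$, and the third is Lemma~\ref{lem:err} with $r=\rho$. Multiplying by $\ex^{\mu_ht}$ and integrating,
\begin{equation*}
\ex^{\mu_ht}h(x(t))-h(x_0)\ge-M\big(1-\ex^{-(\lambda-\mu_h)t}\big)\ge-M.\qedhere
\end{equation*}
\end{proof}

Both statements sought in Section~\ref{sec:pro} can now be read off from \eqref{eq:M}.

\begin{corollary}
\label{cor:main}
Under the hypotheses of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(i)] The trajectory is safe if $h(x_0)\ge\sigma_V\|e_0\|^2/4$. In particular, \eqref{eq:known} holds.
\item[(ii)] If $\|e_0\|\le\rho$, then \eqref{eq:claim} holds.
\item[(iii)] For given $\lambda,\mu_h,\sigma_V,\delta_L,\delta_b$, the implication \eqref{eq:claim} holds for all systems, functions $h$, and controllers satisfying these hypotheses if and only if $\delta_b\le\rho$.
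\end{enumerate}
\end{corollary}
\begin{proof}
For (i), $\D\le\sigma_V(\lambda-\mu_h)$ gives $M\le\sigma_V\|e_0\|^2/4$. In (ii), $M=0$. Part (iii) follows from (ii), the bound $\|e_0\|\le\delta_b$, and Example~\ref{ex:counter}.
\end{proof}

The hypotheses of \cite[Thm.~2]{dwb} can be read more broadly in two respects. The following remarks show that the guarantee survives both readings.

\begin{remark}[Other estimators]
Suppose that the estimator is known only to satisfy \cite[Eq.~(30)]{dwb}, namely $\frac{d}{dt}\frac12\|e\|^2\le-2\mu_e\|e\|^2+\gamma$ with some $\mu_e,\gamma>0$. Put $\lambda\triangleq4\mu_e$ and define $\rho$ by the first equation in \eqref{eq:rho}. Then $\rho^2=4\gamma/(\lambda-2\mu_h)\ge2\gamma/\lambda$, so $\frac{d}{dt}\|e\|^2\le-\lambda(\|e\|^2-\rho^2)$. This integrates to \eqref{eq:err} with $r=\rho$, which is all that the proof of Theorem~\ref{thm:main} uses about the estimator.
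\end{remark}

\begin{remark}[Constraint imposed only on $\C$]
Suppose that \eqref{eq:con} holds only for $x\in\C$, and that $\nabla h\ne0$ on $\C$ as in \cite{dwb}. The condition $h(x_0)\ge M$ still ensures safety. If $h(x_0)>M$, then \eqref{eq:bound} holds up to and including the first zero of $h(x(t))$, and so no such zero exists. If $h(x_0)=M$, approximate $x_0$ by points where $h>M$, keeping the signal $e(\cdot)$ in \eqref{eq:cl} fixed. The corresponding solutions stay in $\C$ by the first case. They converge to $x(\cdot)$ on compact time intervals by continuous dependence on the initial state, so $h(x(t))\ge0$.
\end{remark}

\subsection{Discussion}
The proofs in \cite{dwb,wangxu,dasburdick} complete one square to obtain a Lyapunov inequality for the error. They then introduce a barrier that depends on both $x$ and $e$, split its dissipation term, and complete a second square. Here the error equation is solved on its own, and only the original function $h$ is differentiated. Inequality \eqref{eq:key} also explains the constraint: whenever $\|e\|\le\rho$, the actual system obeys the ordinary CBF inequality. The condition $h_V\ge0$ hides this fact, because it excludes every point with $h=0$ unless the error is exactly zero.

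Apart from the relation $\sigma_V\gamma=\D\rho^2/4$, the proof of Theorem~\ref{thm:main} uses only $\D>0$, $\mu_h<\lambda$, and $\rho\ge\delta_L/\lambda$. It therefore also covers the less restrictive constraint of \cite[Thm.~4]{dasburdick}, which we consider without measurement noise. That constraint has $\D=2\sigma_V(\lambda-\mu_h)>0$, and its left-hand side contains the extra term $\nabla h\,(I-\hat gQ)\hat\Delta$, which makes Assumption~\ref{as:match} unnecessary. In this case
\begin{equation*}
\rho^2=\frac{\delta_L^2}{\lambda(\lambda-\mu_h)},\qquad
M=\frac{\sigma_V}{2}\big[\|e_0\|^2-\rho^2\big]_+ .
\end{equation*}

The conclusion of \cite[Thm.~4]{dasburdick} is that $h_V$ remains non-negative if it starts so, and this can be recovered as well. Lemma~\ref{lem:err} with $r=\delta_L/\lambda$ says that $\|e\|^2\le W$, where $\dot W=2\gamma-\lambda W$ and $W(0)=\|e_0\|^2$. For either choice of $\D$, \eqref{eq:key} gives
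\begin{equation*}
\dot h+\mu_hh\ge\sigma_V\gamma-\frac{\sigma_V}{2}(\lambda-\mu_h)W=\frac{\sigma_V}{2}\big(\dot W+\mu_hW\big).
\end{equation*}
Hence $h\ge\sigma_VW/2\ge\sigma_V\|e\|^2/2$ for all $t\ge0$, provided that $h(x_0)\ge\sigma_V\|e_0\|^2/2$.

\section{Numerical Example}
\label{sec:num}
We evaluate the bounds for the constants of the adaptive cruise control study in \cite{dwb}: $\lambda=100$, $\mu_h=1$, $\sigma_V=0.1$, $\delta_L=26$, and $\delta_b=12$. These give $\D=9.8$, $\sigma_V\gamma=0.338$, and $\rho\approx0.37<\delta_b$. If only $\|e_0\|\le\delta_b$ is known, then \eqref{eq:known} asks for $h(x_0)\ge7.2$, whereas $h(x_0)\ge3.57$ suffices by Theorem~\ref{thm:main}.

With the same constants and an arbitrary initial state, the system of Example~\ref{ex:counter} has $e(t)=-12\,\ex^{-100t}$ and
\begin{equation*}
\dot h+h=353.138-705.6\,\ex^{-100t}.
\end{equation*}
Integration gives $\ex^{t}h(x(t))<h(x_0)-1.08$ at $t=0.007$. The smallest margin that works for all systems with these constants therefore lies between $1.08$ and $3.57$. This is a worst-case statement, and it does not contradict the safe trajectories simulated in \cite{dwb}.

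\section{Conclusions and Future Work}
\label{sec:con}
For bounded uncertainty that is Lipschitz continuous in time and whose estimate is cancelled through the input, we derived the safety guarantee of \cite{dwb} from an explicit error bound and one completed square. The original statement holds for all systems exactly when $\delta_b\le\rho$. Otherwise an initial margin is needed, and half of the margin required by the original argument is enough.

We do not claim that the margin $M$ is optimal when it is positive. Determining the optimal margin for given $\delta_b$ and $\delta_L$, and the improvement available when $\|\nabla h\|$ is known to be bounded, is left for future work.

\end{document}
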